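# ShapeFeat: Order-Optimal Error Exponents for Feature Quantization under Deep Linear Aggregation on Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) tolerate coarse input features because rounding errors cancel during neighbor aggregation. However, independent errors cancel slowly: after $L$ rounds they can still be of order $L^{-1/4}$. We determine how much cancellation is possible when the codes of all nodes are chosen jointly. Each node stores one index into a shared codebook of $M$ vectors of width $w$, and the decoded features pass through $L$ rounds of linear mean aggregation. For features in $[-1,1]$ on connected $d$-regular graphs, $d\ge3$, we prove that the optimal worst-case root-mean-square error is
$$\exp\Big(-\Theta\Big(\frac Mw\cdot\frac{\log^2L}{\log d}\Big)\Big),$$
provided $L$ is large, $L\ge(d+1)^{31}$ and $86w<M\le L^{1/32}$. The same law holds over all connected graphs of a fixed maximum degree, with constants and a depth threshold depending on that degree. In particular, seven bits per feature give superpolynomial decay with depth, whatever the size of the graph, and no constant-size scalar codebook gives exponential decay. The upper bound is attained by ShapeFeat, a noise-shaping scheme with a logarithmic codebook. The result is asymptotic, and we do not give an efficient encoder.

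## 1 Introduction

Node features account for much of the memory and data traffic in large-scale GNN training. Ma et al. [1] showed with BiFeat that they can be compressed aggressively. Each node stores indices into shared codebooks, a table lookup restores floating-point vectors, and the model is left unchanged. Their explanation is that aggregation averages the rounding errors away.

However, their analysis assumes that these errors are independent, and it measures the cancellation through a factor obtained by profiling. They observed that depth helps, that high-degree nodes hurt, and that long codebooks are valuable. This leaves a basic question open: how much accuracy can a given codebook size buy at a given depth and degree?

To answer it, we drop independence. Features are quantized once, offline, with the whole graph available, so the encoder can arrange for the errors to cancel. Our key observation is that this cancellation can be carried to high order on every connected bounded-degree graph, with a number of levels that does not grow with the order.

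Our contributions are the following.

- We determine the optimal error exponent, up to absolute constants, for linear mean aggregation on regular graphs, when $L$ is large, $L\ge(d+1)^{31}$ and $86w<M\le L^{1/32}$ (Theorem 1).
- We construct a scheme that attains it. The scheme also covers irregular connected graphs, once the depth is a large power of the least common multiple of the self-looped degrees (Theorem 2).
- We prove the matching lower bound, even for codebooks trained on the data. In the range above, it also shows that the exponent of equally spaced scalar levels does not grow in order with the number of bits, while logarithmic levels make it proportional to the number of levels (Theorem 3).

## 2 Background and Motivation

### 2.1 Aggregation of Quantized Features

Let $G=(V,E)$ be a finite connected simple graph with $n$ nodes and combinatorial Laplacian $\Delta$. Add self-loops, one per node unless stated otherwise. Let $\hat d_v$ count the neighbors and self-loops of $v$, and put $\hat D=\operatorname{diag}(\hat d_v)$. Mean aggregation is the stochastic matrix
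$$P=I-\hat D^{-1}\Delta .$$
We study the propagated features $P^LX$. On regular graphs these are the inputs to the classifier of a simplified graph convolutional network [2].

A codebook $\mathcal C\subset\mathbb R^w$ has *width* $w$ and *length* $|\mathcal C|$. Scalar quantization is the case $w=1$. A quantization of $X\in[-1,1]^{V\times w}$ is a matrix $Q\in\mathcal C^V$, whose rows are codewords. With $\|Y\|_{\rm rms}=\|Y\|_F/\sqrt{nw}$, define
$$\mathcal E(L,d,M,w)=\sup_{G,X}\ \inf_{|\mathcal C|\le M}\ \min_{Q\in\mathcal C^V}\|P^L(X-Q)\|_{\rm rms},$$
where $G$ ranges over connected $d$-regular graphs of all sizes. The codebook may depend on $G$ and $X$.

### 2.2 Motivation

Centered independent errors of variance $\delta^2$ leave mean squared error $\delta^2\|P^L\|_F^2/n$. On a long circular ladder this has order $\delta^2L^{-1/2}$. Doing much better meets three difficulties.

- High-order noise shaping on a line passes errors to later samples using polynomial extrapolation. A general graph offers no comparable ordering.
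- Adding integer multiples of the columns of $\Delta^r$ changes a signal only at order $r$. However, these columns can have entries exponentially large in $r$, which do not fit in a small alphabet.
- A tree with $L$ nodes can trap a random walk for about $L$ steps while having only $\log_dL$ levels. Its slow mode sees only how often each codeword occurs on each level.

We overcome the first two difficulties, and show that the third determines the answer.

### 2.3 Related Work

For bandlimited functions on the line with oversampling ratio $\lambda$, Daubechies and DeVore [3] obtained one-bit schemes of every order and error $\exp(-c\log^2\lambda)$. Güntürk [4] improved this to $\exp(-c\lambda)$. Our results show that, for constant-size alphabets on general bounded-degree graphs, the Daubechies–DeVore form of the rate is attainable and optimal.

The closest work is on graph noise shaping, by Krahmer et al. [5, 6] and Maly and Veselovska [7]. After projection onto the $k$ lowest frequencies, the argument of [7] gives root-mean-square error $O(2^{-b}\sqrt{k/n})$ with $b$ bits. These algorithms are efficient, and [7] allows a single bit, but their guarantees are of first order. First- and second-order schemes are known on the circle and the torus [8, 9]. Our use of a global offset follows [8].

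Our proof also draws on sampling through Poincaré inequalities [10], Beck's partial coloring method [11], and the determinant method in discrepancy [12, 13, 14]. Near-invariance under shifts in total variation was recently used for vector balancing in [15].

## 3 Noise-Shaped Feature Quantization

The scheme has three integer parameters: a base $\beta$, an order $r$ and a number of stages $J$.

### 3.1 ShapeFeat-SQ

The scalar codebook consists of zero and signed powers of the base:
$$\Sigma=\{0\}\cup\{\pm\beta^{\,i-9rj}:0\le i\le42,\ 0\le j<J\}.$$
Before seeing the features, the encoder sets aside sparse sets of *centers* and sparse *reservoirs*. Each stage then takes three steps.

1. It moves the signal onto the centers, almost without changing its propagated value.
2. It rounds to integers so that the error is the normalized Laplacian of a bounded vector. It repeats steps 1 and 2 on that vector, $r$ times in all.
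3. It uses the reservoirs to replace the resulting large integers by signed powers of $\beta$.

A stage shrinks the residual by a factor $\beta^{-9r}$. Different stages use disjoint nodes, so each adds at most 86 levels.

### 3.2 ShapeFeat-VQ

Different feature columns also use disjoint nodes. The vector codebook is therefore
$$\mathcal C_0=\{s\,e_k:s\in\Sigma,\ 1\le k\le w\},\qquad|\mathcal C_0|\le86Jw+1 .$$

### 3.3 Decoding

The encoder also outputs one offset $\kappa\in\mathbb R^w$, and the stored codebook is $\kappa+\mathcal C_0$. Decoding is a single table lookup, as in BiFeat. Wider feature matrices are split into blocks of width $w$.

## 4 Theoretical Analysis

**Theorem 1 (Error law).** *There are absolute constants $c,C,L_0>0$ such that, if $d\ge3$, $L\ge\max\{L_0,(d+1)^{31}\}$ and $86w<M\le L^{1/32}$, then*
$$\exp\Big(-C\,\frac Mw\,\frac{\log^2L}{\log d}\Big)\le\mathcal E(L,d,M,w)\le\exp\Big(-c\,\frac Mw\,\frac{\log^2L}{\log d}\Big).$$
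*The same holds with the supremum over all connected graphs of maximum degree at most $d$, if $c$ and $L_0$ may depend on $d$.*

It follows from the next two results.

**Theorem 2 (Upper bound).** *There is an absolute constant $\beta_0$ with the following property. Let $G$ be connected, with at least one self-loop per node, and let $N\ge2$ be a common multiple of the $\hat d_v$. Let $\beta,J,w$ be positive integers with $\beta\ge\max\{N,\beta_0\}$ and $Jw\le\beta$. Put $r=\lfloor\log\beta/\log N\rfloor$. For every $X\in[-1,1]^{V\times w}$ there are $\kappa\in\mathbb R^w$ and $Q\in(\kappa+\mathcal C_0)^V$ such that*
$$\|P^L(X-Q)\|_{\rm rms}\le\beta^{-9rJ}+e^{-\beta/2}\qquad\text{for all }L\ge\beta^{31}.$$

**Theorem 3 (Lower bound).** *Let $L\ge d\ge3$ and $M\ge w$. There are arbitrarily large connected $d$-regular graphs, with features $X\in[-1,1]^{V\times w}$, on which every codebook of length at most $M$ has error at least*
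$$\exp\Big(-C\,\frac Mw\,\frac{\log^2L}{\log d}\Big).$$
*For $w=1$, there are features on the same graphs for which every codebook of $M$ equally spaced levels has error at least $\exp(-C\log(ML)\log L/\log d)$. Here $C$ is absolute.*

*Proof of Theorem 1.* The lower bound is Theorem 3. For the upper bound take
$$N=d+1,\qquad\beta=\lfloor L^{1/31}\rfloor,\qquad J=\lfloor(M-1)/(86w)\rfloor\ge1 .$$
Then $J\asymp M/w$ and $r\asymp\log L/\log d$. For large $L$ we have $Jw\le\beta$ and $9rJ\log\beta\le\beta/2$, so Theorem 2 gives error at most $2\beta^{-9rJ}$. For irregular graphs take $N=(d+1)!$. ∎

*Remark.* If self-loops are added to make every $\hat d_v=d+1$, the constants are absolute for irregular graphs too.

*Remark.* Theorem 1 for regular graphs also holds with $P^L$ replaced by the projection $\Pi$ onto the eigenvalues of $I-P$ that are at most $1/L$. Indeed, $\|\Pi Y\|_F\le4\|P^LY\|_F$, and the lower bound uses only eigenvectors in the range of $\Pi$. This is the type of filter studied in [5, 6, 7].

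Theorems 2 and 3 are proved in Appendices A and B.

## 5 Implications for Compression and Training

The first two paragraphs concern regular graphs in the range of Theorem 1.

**Index length.** Given a target error $\epsilon$, put $B=w\log(1/\epsilon)\log d/\log^2L$. Suppose $C'w\le B\le L^{1/32}/C'$ for a large absolute constant $C'$. By Theorems 1 and 3, the least index length that guarantees error $\epsilon$ is $\log_2B+O(1)$ bits per node. Thus the law fixes the number of bits up to an additive constant.

**Choice of levels.** With $b$ bits, logarithmic scalar levels achieve an exponent of order $2^b\log^2L/\log d$. Equally spaced levels achieve at most $O(\log^2L/\log d)$. This supports the choice of logarithmic spacing in [1].

**Training.** Let $\operatorname{Loss}(\theta,X)=\frac1n\sum_v\ell_v(\theta,(P^LX)_v)$, where each $\ell_v(\theta,\cdot)$ is $\gamma$-Lipschitz for the norm $\|z\|_2/\sqrt w$. It may include a nonlinear prediction network. If $\epsilon$ is the bound of Theorem 2, then Cauchy–Schwarz gives
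$$\sup_\theta|\operatorname{Loss}(\theta,X)-\operatorname{Loss}(\theta,Q)|\le\gamma\epsilon .$$
Hence parameters within $\eta$ of optimal on $Q$ are within $\eta+2\gamma\epsilon$ of optimal on $X$.

**Nonlinearities between rounds.** The law does not extend to arbitrary Lipschitz maps between aggregations. On a $d$-regular graph with $w=1$, the entries of $PQ$ take at most $M^{d+1}$ values. Let $\psi$ be the distance to this set of values. Then $P^{L-1}\psi(PQ)=0$, while the mean of $P^{L-1}\psi(PX)$ does not depend on $L$.

## 6 Conclusion

For deep linear aggregation on regular graphs, we determined the order of the optimal error exponent jointly in codebook length, width, depth and degree. The constants are not optimized, and the required depths far exceed those used in practice. Our encoder needs posterior sampling that we do not know how to perform efficiently, and its codewords can be polynomially large in $L$. We leave open whether two levels already give superpolynomial decay.

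## References

[1] Y. Ma, P. Gong, J. Yi, Z. Yao, C. Li, Y. He, F. Yan. BiFeat: Supercharge GNN training via graph feature quantization. arXiv:2207.14696, 2022.

[2] F. Wu et al. Simplifying graph convolutional networks. *ICML*, 2019.

[3] I. Daubechies, R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.* 158, 2003.

[4] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 2003.

[5] F. Krahmer, H. Lyu, R. Saab, A. Veselovska, R. Wang. Quantization of bandlimited graph signals. *SampTA*, 2023.

[6] F. Krahmer, H. Lyu, R. Saab, J. Qian, A. Veselovska, R. Wang. Low-bit quantization of bandlimited graph signals via iterative methods. arXiv:2601.18782, 2026.

[7] J. Maly, A. Veselovska. Reliable one-bit quantization of bandlimited graph data via single-shot noise shaping. arXiv:2602.08669, 2026.

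[8] O. Graf, F. Krahmer, S. Krause-Solberg. One-bit sigma-delta modulation on the circle. *Adv. Comput. Math.* 49, 2023.

[9] F. Krahmer, A. Lupoli. Towards digital halftoning on closed manifolds. arXiv:2609.17276, 2026.

[10] I. Pesenson. Sampling in Paley–Wiener spaces on combinatorial graphs. *Trans. AMS* 360, 2008.

[11] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1, 1981.

[12] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.

[13] J. Matoušek. The determinant bound for discrepancy is almost tight. *Proc. AMS* 141, 2013.

[14] H. Jiang, V. Reis. A tighter relation between hereditary discrepancy and determinant lower bound. *SOSA*, 2022.

[15] S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[16] J. J. Karaganis. On the cube of a graph. *Canad. Math. Bull.* 11, 1968.

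## A Proof of Theorem 2

Section A.1 sets up an approximate equality, and Section A.2 constructs the reservoirs and centers. Sections A.3–A.5 prove the three steps of a stage. Section A.6 assembles them. Throughout, $\beta_0$ is large enough for the numerical inequalities used.

| Notation | Description |
|---|---|
| $\lvert y\rvert$, $\Vert\cdot\Vert_2$ | Euclidean norm and its operator norm |
| $\Vert\cdot\Vert_\infty$ | Maximum norm and its operator norm |
| $\mathcal L$ | $I-P=\hat D^{-1}\Delta$ |
| $H$ | $(I+\beta^{29}\mathcal L)^{-\beta}$ |
| $\sigma$ | $e^{-\beta}$ |
| $\partial S$ | Edges with exactly one endpoint in $S$ |
| $U^+$ | Nodes within distance $r$ of $U$ |

### A.1 Definitions and a Smoothing Filter

Degrees are at most $N-1$, so a ball of radius $r$ has at most $N^r\le\beta$ nodes. The matrix $N\mathcal L$ has integer entries, and $\|N\mathcal L\|_\infty\le2N$.

The matrix $\mathcal L$ is self-adjoint for the inner product $y^\top\hat Dz$, and $P_{vv}\ge1/N$. So the spectra of $\mathcal L$ and of its principal submatrices lie in $[0,2-2/N]$. A function of such a matrix has Euclidean operator norm at most $\sqrt N$ times its largest absolute value on the spectrum. On this interval, for $L\ge\beta^{31}$,
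$$|1-\lambda|^L\le e^{-L\lambda/N}\le(1+\beta^{29}\lambda)^{-\beta}.$$
Therefore
$$|P^Ly|\le\sqrt N\,|Hy|.\tag{1}$$

Write $y\approx y'$ if
$$|H(y-y')|\le\beta^{O(1)}\sigma\sqrt n,$$
where $O(1)$ denotes an absolute constant. We will only add $\beta^{O(1)}$ such relations, after multiplying each by a scalar of size at most $\beta^{O(1)}$ or by $(N\mathcal L)^i$ with $i\le r$. These powers commute with $H$, and their norms are $\beta^{O(1)}$ because $(2N)^r\le\beta^2$. Thus the implied exponents remain absolute.

If $K$ is a connected set and $y$ sums to zero on $K$, then Cauchy–Schwarz along a path gives
$$\sum_{v\in K}y_v^2\le|K|^2\sum_{uv\in E(K)}(y_u-y_v)^2.\tag{2}$$
If $n<\beta^9$, it follows that the nonzero eigenvalues of $\mathcal L$ are at least $\beta^{-19}$. Each column of $X$ is then $\approx$ a constant vector, and the theorem follows from (1) with every row of $Q$ equal to $\kappa$. From now on assume $n\ge\beta^9$.

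The quadratic spacing in the next proof is borrowed from [4].

**Lemma 4.** *There is a function $\Phi$ of $\mathcal L$ such that $\|\Phi\mathcal L\|_\infty\le\beta^{-25}$ and $\Phi y\approx y$ whenever $\|y\|_\infty\le\beta^{O(1)}$.*

*Proof.* Put $T_j=\beta^{26}j^2$ and $\Phi=\varphi(\mathcal L)$, where
$$\varphi(\lambda)=1-\prod_{j=1}^\beta\frac{T_j\lambda}{1+T_j\lambda}=\sum_{j=1}^\beta\frac{c_j}{1+T_j\lambda}.$$
The partial fraction coefficients satisfy
$$|c_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(\beta!)^2}{(\beta-j)!(\beta+j)!}\le2.$$
The resolvent $(I+T\mathcal L)^{-1}$ is stochastic, so $\|\mathcal L(I+T\mathcal L)^{-1}\|_\infty\le2/T$. Hence $\|\Phi\mathcal L\|_\infty\le\sum_j4/T_j\le\beta^{-25}$. Finally, for $\lambda\ge0$,
$$0\le(1+\beta^{29}\lambda)^{-\beta}(1-\varphi(\lambda))\le\beta^{-\beta}.\qquad∎$$

### A.2 Reservoirs and Centers

Partition $V$ into connected *cells* with between $\beta^9$ and $\beta^{10}$ nodes. To do so, root a spanning tree and repeatedly remove a minimal subtree of descendants with at least $\beta^9$ nodes. Each has at most $(N-1)\beta^9$ nodes. Merge any remainder with an adjacent cell.

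For $S\subseteq V$ put
$$\mu(S)=\beta^{-9}|S|+|\partial S|.$$
At most $\mu(S)$ cells meet $S$, since each such cell lies in $S$ or contains an edge of $\partial S$.

Call $U$ *$t$-thin* if $|U\cap S|\le t\mu(S)$ for every $S$. We use three facts.

- A set with at most one node per cell is $1$-thin.
- Thinness parameters add under unions.
- If $U$ is $t$-thin, then $U^+$ is $\beta(t+1)$-thin. Indeed, every node of $U^+\cap S$ is within distance $r$ of $U\cap S$ or of the inner endpoint of an edge of $\partial S$.

For $R\subseteq V$, let $h_R$ have independent uniform bits on $R$ and zeros elsewhere. With an independent standard Gaussian vector $Z$, define the output and its mutual information
$$Y_R=Hh_R+\sigma Z,\qquad f(R)=I(h_R;Y_R).$$

**Lemma 5.** *For every $S\subseteq V$, $f(S)\le3\beta^2\mu(S)$.*

*Proof.* Let $s_i$ be the singular values of the matrix formed by the columns of $H$ in $S$. Since the Gaussian maximizes entropy for a given covariance,
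$$f(S)\le\tfrac12\sum_i\log(1+s_i^2/\sigma^2).$$

Set to zero the entries of $\mathcal L$ between $S$ and its complement. This is a change of rank at most $2|\partial S|$. By the resolvent identity and telescoping, it changes $H$ by a matrix of rank at most $2\beta|\partial S|$. The new matrix is block diagonal. Its $S$-block is $(I+\beta^{29}\mathcal L_S)^{-\beta}$, where $\mathcal L_S$ is the principal submatrix.

If $y$ is supported in $S$ and sums to zero on every cell, then (2) gives $y^\top\Delta y\ge\beta^{-21}y^\top\hat Dy$. These are at most $\mu(S)$ linear conditions, so $\mathcal L_S$ has at most $\mu(S)$ eigenvalues below $\beta^{-21}$. The block is therefore a matrix of rank at most $\mu(S)$ plus one of norm at most $\sqrt N\beta^{-8\beta}\le\sigma^2$.

Thus all but $(2\beta+1)\mu(S)$ of the $s_i$ are at most $\sigma^2$, and all are at most $\sqrt\beta$. This gives
$$f(S)\le\tfrac12(2\beta+1)\mu(S)\log(1+\beta e^{2\beta})+\tfrac12\sigma^2|S|\le3\beta^2\mu(S).\qquad∎$$

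**Lemma 6.** *There are reservoirs $R_1,\dots,R_{\beta^3}$, with union $\mathcal R$, and sets of centers $F_1,\dots,F_\beta$ such that:*

*(a) all the sets $R_i$ and $F_j^+$ are pairwise disjoint;*

*(b) for every $i$ and every $v\notin\mathcal R$, the total variation distance between the laws of $Y_{R_i}$ and $Y_{R_i}+He_v$ is at most $1/\beta$;*

*(c) for every $j$ and every $S$ disjoint from $F_j$, $|S|\le3\beta^{10}|\partial S|$.*

*Proof.* For $v\notin R$ and an independent uniform bit $\xi$, taking differences of entropies gives
$$\delta(v\mid R):=f(R\cup\{v\})-f(R)=I(\xi;Y_R+\xi He_v).$$
This is nonnegative. It is nonincreasing in $R$, because enlarging $R$ adds independent noise. By Pinsker's inequality it is at least half the square of the total variation distance between $Y_R$ and $Y_R+He_v$.

Build the reservoirs in turn. Start $R_i$ empty. As long as some node $v$ outside $R_1\cup\dots\cup R_i$ has $\delta(v\mid R_i)>1/(2\beta^2)$, add it to $R_i$. The stopping rule gives (b).

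Summing increments over $R_i\cap S$ in order of insertion, and using monotonicity, we get
$$\frac{|R_i\cap S|}{2\beta^2}\le f(R_i\cap S)\le f(S)\le3\beta^2\mu(S).$$
So $\mathcal R$ is $6\beta^7$-thin.

Next build the centers in turn. Put
$$W_j=(\mathcal R\cup F_1^+\cup\dots\cup F_{j-1}^+)^+.$$
From each cell not contained in $W_j$, choose one node outside $W_j$, and let $F_j$ be the chosen set. This gives (a).

Each $F_i^+$ is $2\beta$-thin, so $W_j$ is thin with parameter $\beta(6\beta^7+2\beta^2+1)\le\beta^9/2$. If $S$ misses $F_j$, every cell contained in $S$ lies in $W_j$. At most $|\partial S|$ other cells meet $S$. Hence
$$|S|\le\beta^{10}|\partial S|+\tfrac12|S|+\tfrac12\beta^9|\partial S|,$$
which gives (c). ∎

In the next two sections $F$ is any one of the $F_j$. It is nonempty, by (c) applied to $S=V$.

### A.3 Moving a Signal onto the Centers

**Lemma 7.** *There is a linear map $\mathsf S:\mathbb R^V\to\mathbb R^V$, whose values are supported in $F$, such that $\|\mathsf S\|_\infty\le2\beta^{24}$ and $\mathsf Su\approx u$ whenever $\|u\|_\infty\le\beta^{16}$.*

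*Proof.* Let $U=V\setminus F$, and let $P_U$ be $P$ with the rows and columns in $F$ set to zero. For $y$ supported in $U$, apply Lemma 6(c) to the level sets of $y^2$, as in Cheeger's inequality:
$$|y|^2\le3\beta^{10}\sum_{uv\in E}|y_u^2-y_v^2|\le3\beta^{10}\sqrt{2N}\,|y|\,(y^\top\Delta y)^{1/2}.$$
Thus $y^\top\Delta y\ge\beta^{-23}y^\top\hat Dy$, and the spectrum of $P_U$ lies in $[-1+2/N,\,1-\beta^{-23}]$. With $t=\beta^{24}$ we get $\|P_U^t\|_2\le\sqrt N\sigma$.

Define
$$\Gamma u=\sum_{i=0}^{t-1}P_U^i(1_Uu),\qquad\mathsf S_0u=1_F(u+P\Gamma u).$$
Then $\|\Gamma\|_\infty\le t$ and $\|\mathsf S_0\|_\infty\le t+1$. Checking separately on $U$ and on $F$ shows that
$$u=\mathsf S_0u+\mathcal L\Gamma u+P_U^tu.$$
By Lemma 4, $u\approx\mathsf S_0u+Ku$, where $K=\Phi\mathcal L\Gamma$ has $\|K\|_\infty\le1/\beta$. Iterate this $\beta$ times. Since $K^\beta u\approx0$, we may take $\mathsf S=\mathsf S_0\sum_{i<\beta}K^i$. ∎

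### A.4 Rounding with a Bounded Potential

Let $\mathsf E$ be the signed node–edge incidence matrix, so that $\Delta=\mathsf E\mathsf E^\top$. The first lemma is a variant of the classical matrix-tree computation.

**Lemma 8.** *There is a matrix $\mathsf U$ with $\Delta\mathsf U=\mathsf E$ all of whose minors have absolute value at most $1$.*

*Proof.* Delete one row of $\mathsf E$ to get $\mathsf E_0$. Let $\mathsf U$ be $(\mathsf E_0\mathsf E_0^\top)^{-1}\mathsf E_0$ with a zero row inserted in that position. Then $\Delta\mathsf U=\mathsf E$ on the retained rows. Equality holds on the deleted row too, because the columns of both sides sum to zero.

Consider a minor with retained rows $I$ and columns $I'$. Form $C$ from $\mathsf E_0^\top$ by replacing the columns in $I$ with the unit vectors indexed by $I'$. Up to sign, the minor equals $\det(\mathsf E_0C)/\det(\mathsf E_0\mathsf E_0^\top)$. Both $\mathsf E_0$ and $C$ are totally unimodular. By Cauchy–Binet, summing over sets $T$ of $n-1$ edges,
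$$|\det(\mathsf E_0C)|\le\sum_T|\det(\mathsf E_0)_T|=\sum_T\det(\mathsf E_0)_T^2=\det(\mathsf E_0\mathsf E_0^\top).\qquad∎$$

The next lemma uses the weighted Cauchy–Binet estimate of [13, 14]. Allowing a few fractional coordinates removes their logarithmic dependence on $n$.

**Lemma 9.** *Let $B\in\mathbb R^{n\times p}$, $p\le n$, have all $k\times k$ minors at most $\ell^k$ in absolute value, for every $k$. For each $y^0\in[0,1]^p$ there is $y\in[0,1]^p$ with at most $\sigma^2n$ non-integer coordinates such that*
$$B(y^0-y)=\xi'+\xi'',\qquad\|\xi'\|_\infty\le10\beta\ell,\qquad|\xi''|\le15\beta\ell\sigma\sqrt n.$$

*Proof.* Put $\eta=\sigma^2n$ and
$$\Psi(y)=\sum_v\cosh\frac{(B(y^0-y))_v}{2\ell},\qquad D(y)=\sum_iy_i(1-y_i).$$
Let $y$ minimize $\log\Psi+\log(D+\eta)$ on the cube. Comparison with $y^0$ gives $\Psi(y)\le n(n/4+\eta)/\eta\le n/\sigma^2$.

Let $I$ be the set of non-integer coordinates of $y$, and suppose $k=|I|\ge1$. Let $\Omega$ be the diagonal matrix of the summands of $\Psi$ divided by $\Psi$, so that $\operatorname{tr}\Omega=1$. We have
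$$\nabla^2\log\Psi\preceq\frac{B^\top\Omega B}{4\ell^2},\qquad\nabla^2\log(D+\eta)\preceq-\frac{2}{D+\eta}\,\mathrm{Id}.$$
At the minimizer, the Hessian of the objective is positive semidefinite on the coordinates in $I$. So every eigenvalue of $B_I^\top\Omega B_I$ is at least $8\ell^2/(D+\eta)$. On the other hand, Cauchy–Binet gives
$$\det(B_I^\top\Omega B_I)\le\ell^{2k}\sum_{|T|=k}\prod_{v\in T}\Omega_{vv}\le\frac{\ell^{2k}}{k!}\le\Big(\frac{e\ell^2}{k}\Big)^k.$$
Since $D\le k/4$, we get $8k\le e(k/4+\eta)$, and so $k\le\eta$.

Finally, let $\xi'$ keep the entries of $B(y^0-y)$ of size at most $10\beta\ell$, and let $\xi''$ keep the others. For $\theta\ge5\beta$ we have $\theta^2\le50\beta^2e^{-5\beta}\cosh\theta$. Hence $|\xi''|^2\le200\ell^2\beta^2e^{-5\beta}\Psi(y)$, which gives the bound. ∎

**Lemma 10.** *If $\|u\|_\infty\le\beta^{15}$, then*
$$u\approx\kappa\mathbf 1+g+N\mathcal Lu',$$
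*where $\kappa\in[0,1]$, $g$ is an integer vector supported in $F$, $\|g\|_\infty\le\beta^{40}$ and $\|u'\|_\infty\le\beta^{15}$.*

*Proof.* **Choosing the offset.** Put $m(y)=\sum_v\hat d_vy_v/N$. Then $m(Hy)=m(y)$ and $|m(y)|\le\sqrt n\,|y|$. Since $\mathsf S\mathbf 1\approx\mathbf 1$,
$$m(\mathsf S\mathbf 1)\ge n/\beta-\beta^{O(1)}\sigma n\ge1.$$
We can therefore choose $\kappa\in[0,1]$ so that
$$y=\hat D\,\mathsf S(u-\kappa\mathbf 1)/N$$
has an integer sum. This vector is supported in $F$.

**Ordering the centers.** For $i\ge1$ let $S_i$ be the set of nodes at distance at least $i$ from $F$. Lemma 6(c) gives $|S_i|\le3\beta^{11}(|S_i|-|S_{i+1}|)$. Thus $|S_\rho|\le\sigma^2n$ for $\rho=6\beta^{12}+1$.

Join two centers when their distance is at most $2\rho$. Suppose this auxiliary graph is disconnected. For each component, take a shortest path in $G$ from it to the other centers. The node $\rho$ steps along this path is at distance $\rho$ from that component and farther from all the others. These nodes are distinct and lie in $S_\rho$. In either case there are at most $1+\sigma^2n$ components.

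By the theorem of Sekanina and Karaganis [16], the vertices of a finite connected graph can be listed so that consecutive ones are at distance at most three. Apply this in each component and concatenate the lists. We get an enumeration $a_1,\dots,a_p$ of $F$ with
$$\operatorname{dist}_G(a_i,a_{i+1})\le6\rho\le\ell:=\beta^{13}$$
for all but at most $\sigma^2n$ indices $i<p$. Call the indices satisfying this bound *short*.

**Rounding prefix sums.** Put $s_i=\sum_{j\le i}y(a_j)$ and $b_i=e_{a_i}-e_{a_{i+1}}$. For short $i$, the vector $b_i$ is a signed sum of at most $\ell$ columns of $\mathsf E$. Let the corresponding column of $B$ be the same signed sum of columns of $\mathsf U$, so that $\Delta$ maps it to $b_i$. By Lemma 8 and multilinearity, $B$ satisfies the hypothesis of Lemma 9.

Apply Lemma 9 to the fractional parts of the short $s_i$, and leave the other $s_i$ unchanged. This gives numbers $s_i'\in[\lfloor s_i\rfloor,\lfloor s_i\rfloor+1]$, all but $2\sigma^2n$ of them integers, with
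$$\sum_{i<p}(s_i-s_i')b_i=\Delta(\xi'+\xi'').$$
Put $z_0=0$, $z_p=s_p$, and $z_i=\lfloor s_i'\rfloor$ for $0<i<p$. Define the integer vector $\nu$, supported in $F$, by $\nu(a_i)=z_i-z_{i-1}$. Then
$$y-\nu=\Delta\xi'+\Delta\xi''+\sum_{i<p}(s_i'-z_i)b_i .$$
The last two terms have Euclidean norm at most $\beta^{O(1)}\sigma\sqrt n$.

Multiply by $N\hat D^{-1}$ and use Lemma 7. The claim follows with $g=N\hat D^{-1}\nu$ and $u'=\xi'$. Indeed, $g$ is an integer vector, $\|u'\|_\infty\le10\beta^{14}$, and $|s_i-z_i|\le1$ gives
$$\|g\|_\infty\le2\beta^{24}(\beta^{15}+1)+2N\le\beta^{40}.\qquad∎$$

### A.5 Reducing the Alphabet

This step is a partial coloring argument in the spirit of [11]. The reservoirs absorb the changes that it makes.

**Lemma 11.** *Let $g$ be an integer vector that vanishes on $\mathcal R$ and has $\|g\|_\infty\le\beta^{42}$. Given any $672\beta$ reservoirs, there is $q\approx g$ with entries in $\{0,\pm1,\pm\beta,\dots,\pm\beta^{42}\}$, supported in the union of these reservoirs and $\operatorname{supp}g$.*

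*Proof.* **One round.** Fix a reservoir $R$. Choose $j_v$ so that $g_v+j_v$ is a nearest multiple of $\beta$. Let $c$ be uniform in $\{0,1\}^V$, independent of $h=h_R$ and $Z$, and put
$$Y=H(j\circ c+h)+\sigma Z,$$
where $\circ$ is the entrywise product. Given $Y$, draw a conditionally independent copy $(c',h',Z')$ of $(c,h,Z)$. Set $g'=g+j\circ(c-c')$. Both triples produce the same $Y$, so
$$H(g'+h-h'-g)=\sigma(Z'-Z).$$
Both $Z$ and $Z'$ are standard Gaussian, so this vector has expected norm at most $2\sigma\sqrt n$.

Entries of $g$ divisible by $\beta$ do not move. Every other entry remains an integer in the closed interval between its two enclosing multiples of $\beta$.

Fix $v$ with $j_v\ne0$, so that $v\notin\mathcal R$. By Lemma 6(b) and the triangle inequality, the laws of $Y$ given $c_v=0$ and given $c_v=1$ are within total variation $|j_v|/\beta\le1/2$. Writing $\pi=\Pr[c_v=1\mid Y]$, this says that $\mathbb E\min(\pi,1-\pi)\ge1/4$. Hence
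$$\Pr[c_v=1,\ c_v'=0]=\mathbb E\,\pi(1-\pi)\ge1/8.$$
On this event $g_v'$ is divisible by $\beta$.

**One digit.** Run $16\beta$ rounds, each with a fresh reservoir and with $j$ recomputed. The expected number of entries not divisible by $\beta$ is then at most $(7/8)^{16\beta}n\le\sigma^2n$. Round these to nearest multiples of $\beta$. After applying $H$, the total error has expected norm at most $\beta^{O(1)}\sigma\sqrt n$. So some outcome gives
$$g\approx h_1+\beta g_1 .$$
Here $h_1$ has entries in $\{0,\pm1\}$ and is supported in the reservoirs just used. The vector $g_1$ has integer entries, is supported in $\operatorname{supp}g$, and satisfies $\|g_1\|_\infty\le\beta^{41}$.

**All digits.** Repeat with fresh reservoirs, 42 times in all. We obtain
$$g\approx h_1+\beta h_2+\dots+\beta^{41}h_{42}+\beta^{42}g_{42}.$$
The vectors $h_1,\dots,h_{42},g_{42}$ have disjoint supports and entries in $\{0,\pm1\}$. ∎

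### A.6 Proof of Theorem 2

**One stage.** Let $\|x\|_\infty\le1$, and assign to the stage one set of centers $F$ and $672\beta$ reservoirs. Starting from $u_0=x$, apply Lemma 10 $r$ times to get $u_i\approx\kappa_i\mathbf 1+g_i+N\mathcal Lu_{i+1}$. Since $\mathcal L\mathbf 1=0$,
$$x\approx\kappa_0\mathbf 1+g+(N\mathcal L)^ru_r,\qquad g=\sum_{i<r}(N\mathcal L)^ig_i .$$
The vector $g$ has integer entries and is supported in $F^+$. It satisfies $\|g\|_\infty\le(2N)^r\beta^{40}\le\beta^{42}$. Lemma 11 replaces it by a vector $q$ supported in $F^+$ and the assigned reservoirs.

Put $x'=(N\Phi\mathcal L)^ru_r$. Then
$$(N\mathcal L)^ru_r-x'=\sum_{i<r}(I-\Phi)(N\mathcal L)^{r-i}(N\Phi\mathcal L)^iu_r\approx0,$$
by Lemma 4, because $I-\Phi$ acts on vectors of maximum norm at most $\beta^{17}$. Also $\|x'\|_\infty\le\beta^{15-24r}\le\beta^{-9r}$. We have shown that
$$x\approx\kappa_0\mathbf 1+q+x',\qquad\|x'\|_\infty\le\beta^{-9r}.$$

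**All stages.** For each column $x$ of $X$, run $J$ stages, rescaling the residual by $\beta^{9r}$ between stages. This gives a scalar $\kappa_x$ and
$$x\approx\kappa_x\mathbf 1+\sum_{j=0}^{J-1}\beta^{-9rj}q_j+x_J,\qquad\|x_J\|_\infty\le\beta^{-9rJ}.$$
There are $Jw\le\beta$ stages in total, and $672\beta^2\le\beta^3$. So each stage can have its own centers and reservoirs. By Lemma 6(a), all $Jw$ vectors $q_j$ then have disjoint supports.

Let $Q$ have columns $\kappa_x\mathbf 1+\sum_j\beta^{-9rj}q_j$. Its rows lie in $\kappa+\mathcal C_0$, where $\kappa$ collects the offsets. Since $P^L$ is stochastic, (1) yields
$$\|P^L(X-Q)\|_{\rm rms}\le\beta^{-9rJ}+\beta^{O(1)}e^{-\beta}\le\beta^{-9rJ}+e^{-\beta/2}.\qquad∎$$

## B Proof of Theorem 3

We build a graph with many disjointly supported slow modes, and then count the values that a codebook can give them.

### B.1 The Graph

Let $t$ be the least integer with $(d-1)^t\ge L$. A *piece* consists of two complete $(d-1)$-ary trees of depth $t$, with their leaf sets joined by a simple $(d-1)$-regular bipartite graph. Its two roots have degree $d-1$, and its other nodes have degree $d$. Its size $a$ satisfies $L\le a\le4L^2$. The *level* of a node is its depth in its own tree.

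Take any $k\ge\max\{2M,d\}$. For each $i\in\mathbb Z_k$, take two identical pieces $A_i,A_i'$ and two further nodes $u_i,v_i$. In both pieces, join one root to $u_i$ and the other to $v_i$. Join $v_i$ to $u_{i+1},\dots,u_{i+d-2}$. The result is a connected simple $d$-regular graph with $n=k(2a+2)$ nodes.

The principal submatrix of $P$ on a piece is symmetric and irreducible. It preserves the space of functions of the level, which contains the constants. So its unit Perron vector $\psi$ is a function of the level. Testing on the constant vector shows that its eigenvalue satisfies
$$\lambda\ge1-\frac{2}{(d+1)a}\ge1-\frac1{2L}.$$

Let $\phi_i$ equal $\psi/\sqrt2$ on $A_i$, $-\psi/\sqrt2$ on $A_i'$, and zero elsewhere. The contributions at $u_i$ and $v_i$ cancel, so $P\phi_i=\lambda\phi_i$. These vectors are orthonormal and have disjoint supports, and $\lambda^L\ge1/2$. Let $\Theta$ be the matrix with columns $\phi_i$.

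For $\Xi\in[-\frac12,\frac12]^{k\times w}$, the features $X=\Theta\Xi$ lie in $[-1,1]$. Since $P$ is symmetric, every $Q$ satisfies
$$\|P^L(X-Q)\|_F\ge\tfrac12\|\Xi-\Theta^\top Q\|_F.\tag{3}$$

### B.2 Counting Quantizations

Write the codebook as a matrix $C\in\mathbb R^{M\times w}$. Then $\Theta^\top Q=BC$, where
$$B_{ic}=\frac1{\sqrt2}\sum_{s=0}^t\psi(s)\,m_{isc}.$$
Here $m_{isc}$ is the number of uses of codeword $c$ on level $s$ of $A_i$, minus the corresponding number for $A_i'$. It is an integer in $[-a,a]$.

Thus, whatever the codebook, $\Theta^\top Q$ lies in one of at most $(2a+1)^{kM(t+1)}$ fixed linear subspaces of $\mathbb R^p$, where $p=kw$. Each has dimension at most $Mw\le p/2$.

For $0<\eta\le1$, the points of the cube $[-\frac12,\frac12]^p$ within distance $\eta\sqrt p$ of one such subspace are covered by at most $(3/\eta)^{p/2}$ balls of radius $2\eta\sqrt p$. Each ball has volume at most $(9\eta)^p$, so these points have volume at most $(243\eta)^{p/2}$. Take
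$$\eta=\tfrac1{244}(2a+1)^{-2M(t+1)/w}.$$
The union over all the subspaces then has volume less than $1$. Hence some $\Xi$ in the cube is farther than $\eta\sqrt p$ from all of them. By (3), for every codebook and every $Q$,
$$\|P^L(X-Q)\|_{\rm rms}\ge\frac{\eta}{2\sqrt{2a+2}}.$$
Since $t+1=O(\log L/\log d)$, $\log a=O(\log L)$ and $M\ge w$, the first claim follows.

Now let $w=1$ and let the levels be $\alpha+\delta\{0,\dots,M-1\}$. The offset $\alpha$ cancels in $\phi_i^\top Q$, which equals $\delta\sum_s\psi(s)m_{is}/\sqrt2$ for integers $|m_{is}|\le aM$. So $\Theta^\top Q$ lies on one of at most $(2aM+1)^{k(t+1)}$ lines. The same volume argument, with $\eta=\frac1{244}(2aM+1)^{-2(t+1)}$, proves the second claim. ∎
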